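# Joint versus Separate Sparse Signal Recovery with Prior Info

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted $\ell_{2,1}$ minimization recovers $T$ jointly sparse signals at once, and it is generally expected to outperform weighted $\ell_1$ minimization applied to each signal. We ask when success of the second method guarantees success of the first, for every real measurement matrix and every weight vector. For noiseless measurements and independent Gaussian entries on a support of large size $K$, the answer changes at $T=\exp(\Theta(\sqrt{\log K}))$. Above this scale, separate recovery with probability $0.9$ implies joint recovery with probability $0.9$. Below it, for every $T\ge2$, there are (very large) matrices for which separate recovery succeeds with probability $0.9$ and joint recovery fails with probability $0.9$, even when the weights favor the true support. More generally, for all $K,T\ge2$ we determine, up to absolute constants in the exponent, the single-signal failure rate that guarantees joint recovery.**

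## I. Introduction

In the multiple measurement vector (MMV) problem one observes

$$\boldsymbol y_t=\boldsymbol A\boldsymbol x_t,\qquad t=1,\dots,T,\tag{I.1}$$

where the signals $\boldsymbol x_t$ share a support of size $K$. Prior information about the support can be expressed through weights. One may then solve a single weighted $\ell_{2,1}$ program, or $T$ weighted $\ell_1$ programs of single measurement vector (SMV) type.

Durgin et al. [1] compare these two strategies. They give an error bound for the joint program under the restricted isometry property, argue that additional measurement vectors improve recovery, and find in experiments that weighted MMV is the more accurate method. This suggests a question that involves no particular model for $\boldsymbol A$. *Suppose that a matrix and a weight vector work well on typical single signals. Must they work well when typical signals are recovered jointly?*

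In this work, we answer the question for noiseless data and Gaussian signals. The answer is governed by

$$D=D(K,T)=1+\frac{\log K}{\log(2+T/\log K)}.\tag{I.2}$$

If weighted SMV fails on at most a fraction $e^{-CD}$ of the sign patterns, then weighted MMV succeeds with probability at least $0.9$. A fraction $e^{-cD}$ is not small enough. Here $C$ and $c$ are absolute constants. In particular, adding a second measurement vector can raise the failure probability from $K^{-c}$ to $0.9$. The scale $\exp(\Theta(\sqrt{\log K}))$ is where $D$ and $\log T$ balance.

Section II reviews related results, and Section III fixes the model. Section IV states the theorems and proves the positive ones. Section V constructs the matrices on which joint recovery fails, and Section VI concludes. The main analytic inequality is proved in the Appendix.

## II. Previous Work

For recovery of *all* signals on a given support, the $\ell_1$ and $\ell_{2,1}$ programs are equivalent [2, 3, 4]. This answers our question when the SMV failure rate is exactly zero. For individual signals, van den Berg and Friedlander [2] constructed examples that either program recovers while the other does not. Those signals are specially chosen, and the examples do not compare failure probabilities.

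Eldar and Rauhut [5] showed that the MMV failure probability for random signals is at most $N\exp(-\frac T2(\alpha^{-2}-\log\alpha^{-2}-1))$. They assume that $\|\boldsymbol A_S^\dagger\boldsymbol A_{(\cdot,j)}\|_2\le\alpha<1$ for every $j$ outside the support $S$. Precise asymptotic analyses are available for Gaussian matrices [6, 7, 8]. We have not found an earlier comparison of the two failure probabilities for arbitrary matrices.

Our proofs use several existing ideas. Random mixing of the columns is the basis of the ReMBo algorithm [9], and averaging over mixtures is the standard route to the equivalence in [3, 4]. The polynomial degree $\log K/\log T$ also governs approximation by $K$ random features in dimension $T$ [10]. Our splitting into near and far directions follows super-resolution arguments [11], and the fourth moment estimate is in the spirit of [12]. The examples adapt the use of spherical harmonics in approximating the ball by zonotopes [13].

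## III. Problem Formulation

### A. Joint and Separate Recovery

Let $\boldsymbol A\in\mathbb R^{M\times N}$ and $\boldsymbol w\in[0,\infty)^N$. Let $\boldsymbol X\in\mathbb R^{N\times T}$ have row support $S=\{1,\dots,K\}$, with $K\ge2$. *Weighted MMV* is the program

$$\min_{\boldsymbol X'}\ \|\boldsymbol X'\|_{2,1,\boldsymbol w}=\sum_{i=1}^Nw_i\|\boldsymbol X'_{(i,\cdot)}\|\quad\text{s.t.}\quad\boldsymbol A\boldsymbol X'=\boldsymbol A\boldsymbol X.\tag{III.1}$$

It *fails* on $\boldsymbol X$ if $\boldsymbol X$ is not the unique minimizer. *Weighted SMV* is the case $T=1$, and *separate recovery* applies weighted SMV to every column.

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ for the $L_p$ norm of a function. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### B. Signal Model and Random Mixtures

Fix $\boldsymbol A$, $\boldsymbol w$ and $S$. Let $p_T$ be the probability that (III.1) fails when the entries of $\boldsymbol X$ on $S$ are independent standard Gaussians. Then $p_1$ is the fraction of sign patterns on which weighted SMV fails, and separate recovery succeeds with probability $(1-p_1)^T$.

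Let $u_1,\dots,u_K\in\mathbb R^T$ be the nonzero rows of $\boldsymbol X$, scaled to unit length. In the random model they are independent, and their law is the uniform probability measure $\sigma$ on the sphere. For a fixed $\boldsymbol X$ and $g\sim\mathcal N(0,\mathbf I_T)$, define

$$F(\boldsymbol X)=\mathbb P_g(\text{weighted SMV fails on }\boldsymbol Xg).$$

In the random model, rotation invariance gives $\mathbb EF(\boldsymbol X)=p_1$.

## IV. Theoretical Guarantees

Theorem 4.1 compares the two failure probabilities, and Corollary 4.1 applies it to separate recovery. Theorem 4.2 is the deterministic statement behind the positive part for large $T$. Theorem 4.3 gives exponential decay in $T$.

**Theorem 4.1:** There are absolute constants $C,c>0$ such that the following hold for all $K,T\ge2$, with $D$ as in (I.2).

1) For all $\boldsymbol A$ and $\boldsymbol w$, if $p_1\le e^{-CD}$, then $p_T\le0.1$.
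2) There are $M$, $N$, $\boldsymbol A$ and $\boldsymbol w$ with $p_1\le e^{-cD}$ and $p_T\ge0.9$. The weights can be taken equal to any prescribed positive number on $S$ and to $1$ elsewhere.

**Corollary 4.1:** There are absolute constants $C,c,K_0$ such that the following hold for $K\ge K_0$.

1) Let $T\ge e^{C\sqrt{\log K}}$. For all $\boldsymbol A$ and $\boldsymbol w$, if separate recovery succeeds with probability at least $0.9$, then so does weighted MMV.
2) Let $2\le T\le e^{c\sqrt{\log K}}$. For some $\boldsymbol A$ and $\boldsymbol w$, separate recovery succeeds with probability at least $0.9$, and weighted MMV succeeds with probability at most $0.1$.

**Theorem 4.2:** There are absolute constants $\mu_0,C,c>0$ with the following property. Let $0<\mu\le\mu_0$, and let $\boldsymbol X$ satisfy $|\langle u_i,u_l\rangle|\le\mu$ for $i\ne l$. For all $\boldsymbol A$ and $\boldsymbol w$, if weighted MMV fails on $\boldsymbol X$, then

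$$F(\boldsymbol X)\ge cK^{-C/\log(1/\mu)}.$$

**Theorem 4.3:** There are absolute constants $p_*,C,c>0$ such that, whenever $0<p\le p_*$, $p_1\le p$ and $T\ge2$,

$$p_T\le K^2\exp\big(-cTK^{-C/\log(1/p)}\big)+\min\{\sqrt p,\ e^{-T\sqrt p/2}\}.$$

**Remark 4.1:** The positive results do not involve $M$ or $N$, and they apply to each weighting scheme in [1]. Unlike the condition in [5], their hypotheses depend on $\boldsymbol A$ only through its null space.

**Remark 4.2:** The negative results allow the weight $0.1$ on the true support, a choice used in the experiments of [1]. However, the matrices depend on $T$ and on that weight, and $N$ can be doubly exponential in $K$. They limit what can be proved for all matrices and say nothing about typical ones.

### A. Reduction to a Moment Inequality

Given $u_1,\dots,u_K$, let $\mathcal F$ be the set of finite sums

$$f(g)=\sum_{i=1}^K\operatorname{sgn}\langle u_i,g\rangle\,\langle h_i,g\rangle-\sum_j\nu_j|\langle z_j,g\rangle|,\tag{IV.1}$$

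where $h_i\in\mathbb R^T$, $\nu_j>0$ and $\|z_j\|=1$. Write $f_\pm=\max(\pm f,0)$.

**Lemma 4.1:** Suppose that $\Gamma\ge1$ and $\|f_+\|_2\le\Gamma\|f\|_1$ for all $f\in\mathcal F$. If weighted MMV fails on $\boldsymbol X$, then $F(\boldsymbol X)\ge1/(4\Gamma^2)$.

*Proof:* Take $\boldsymbol H\ne0$ with $\boldsymbol A\boldsymbol H=0$ and $\|\boldsymbol X-\boldsymbol H\|_{2,1,\boldsymbol w}\le\|\boldsymbol X\|_{2,1,\boldsymbol w}$. By convexity,

$$\sum_{i\in S}w_i\langle u_i,\boldsymbol H_{(i,\cdot)}\rangle-\sum_{j\notin S}w_j\|\boldsymbol H_{(j,\cdot)}\|\ge0.$$

The left side equals $\sqrt{\pi/2}\,\mathbb Ef$, where $f\in\mathcal F$ is given by

$$f(g)=\sum_{i\in S}w_i\operatorname{sgn}\langle u_i,g\rangle(\boldsymbol Hg)_i-\sum_{j\notin S}w_j|(\boldsymbol Hg)_j|.$$

For almost every $g$, the vector $\boldsymbol Hg$ is a nonzero null vector. Moreover, for small $t>0$, replacing $\boldsymbol Xg$ by $\boldsymbol Xg-t\boldsymbol Hg$ changes the SMV objective by $-tf(g)$. Hence $F(\boldsymbol X)\ge\mathbb P(f\ge0)$. If $f=0$ almost surely, we are done. Otherwise use

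$$\tfrac12\|f\|_1\le\mathbb Ef_+\le\|f_+\|_2\,\mathbb P(f>0)^{1/2}.\qquad∎$$

The main difficulty is to bound $\Gamma$ with no control on the number or position of the $z_j$. The next lemma is proved in the Appendix.

**Lemma 4.2:** There is an absolute $\mu_0>0$ with the following property. Suppose that $|\langle u_i,u_l\rangle|\le\mu\le\mu_0$ for $i\ne l$. If $d\ge12$ is even and $0<\mu^d\le K^{-8}$, then $\|f_+\|_2\le C^d\|f\|_1$ for all $f\in\mathcal F$.

We will use the following description of $f$. For a smooth even function $q$ on the sphere, put

$$\Lambda_{u,h}q=\langle h,u\rangle q(u)+\partial_{h-\langle h,u\rangle u}q(u),\qquad\Theta q=\sum_i\Lambda_{u_i,h_i}q-\sum_j\nu_jq(z_j).$$

Differentiation under the expectation gives

$$\mathbb E[f\varphi]=\Theta q\quad\text{when }\varphi\in L_2\text{ and }q(z)=\mathbb E[\varphi(g)|\langle z,g\rangle|].\tag{IV.2}$$

After changing the sign of $z_j$ if necessary, write $z_j=u_i\cos\theta_j+v_j\sin\theta_j$, where $0\le\theta_j\le\pi/2$ and $v_j\perp u_i$ is a unit vector. To *anchor* $j$ at $i$ means to replace $h_i$ by $h_i-\nu_jz_j$, and to replace $|\langle z_j,g\rangle|$ by

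$$\chi_j=|\langle z_j,g\rangle|-\operatorname{sgn}\langle u_i,g\rangle\langle z_j,g\rangle=2\big(\xi_j\sin\theta_j-|\langle u_i,g\rangle|\cos\theta_j\big)_+.\tag{IV.3}$$

Here $\xi_j=-\operatorname{sgn}\langle u_i,g\rangle\langle v_j,g\rangle$ is a standard Gaussian independent of $\langle u_i,g\rangle$. Anchoring leaves $f$ and $\Theta$ unchanged. In $\Theta$, it replaces $q(z_j)$ by

$$W_jq=q(z_j)-\Lambda_{u_i,z_j}q=\int_0^{\theta_j}\sin(\theta_j-t)\,(\partial_t^2+1)\,q(u_i\cos t+v_j\sin t)\,dt.\tag{IV.4}$$

Note that $\chi_j\ge0$ and $\mathbb E\chi_j=\sqrt{2/\pi}\,(1-\cos\theta_j)\le\theta_j^2$. Anchored terms with $\theta_j=0$ vanish and are dropped.

### B. Few Measurement Vectors

When $T=O(\log K)$, random rows need not be nearly orthogonal, and we use their angular separation instead. Let $\lambda_0=\int|x_1|\,d\sigma(x)\ge1/T$, and define the cosine transform

$$\mathcal C\varphi(z)=\lambda_0^{-1}\int|\langle z,x\rangle|\varphi(x)\,d\sigma(x).$$

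**Lemma 4.3:** Let $T\ge2$, $n\ge1$ and $B=\binom{n+T}T$. Every even polynomial $q$ of degree at most $2n$ equals $\mathcal C\varphi$ on the sphere, for some $\varphi$ with $\|\varphi\|_\infty\le B^4\|q\|_\infty$ and $\int\varphi\,d\sigma=\int q\,d\sigma$.

*Proof:* On spherical harmonics of degree $2k$, $\mathcal C$ is multiplication by $\prod_{j=0}^{k-1}\frac{1-2j}{2j+T+1}$ [14]. For $k\le n$, the reciprocal of this number has modulus at most

$$(T+1)\prod_{j=1}^{n-1}\Big(1+\frac{T+2}j\Big)=B\,\frac{n(n+T+1)}{T+2}\le B^3.$$

The polynomials in question form a rotation invariant space on the sphere, of dimension $\binom{2n+T-1}{T-1}\le B^2$. On such a space, the $L_\infty$ norm is at most the square root of the dimension times the $L_2$ norm. ∎

**Lemma 4.4:** Suppose that the lines $\mathbb Ru_i$ have pairwise angles at least $\Delta$. If $d\ge2$ is even and $10dK\cos^{d-2}(\Delta/2)\le1$, then $\|f_+\|_2\le CK\binom{d+T}T^8\|f\|_1$ for all $f\in\mathcal F$.

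*Proof:* Put $B=\binom{d+T}T$. By Lemma 4.3 and (IV.2), every even polynomial $q$ of degree at most $2d$ satisfies

$$|\Theta q|\le2B^4\|q\|_\infty\|f\|_1.\tag{IV.5}$$

Anchor each $j$ at a nearest line. Then $f=f_0-\sum_j\nu_j\chi_j$, where $f_0$ is the first sum in (IV.1) with the updated $h_i$.

Let $\omega(z)\in[0,1]$ be the squared distance from $z^{\otimes d}$ to the span of the $u_l^{\otimes d}$. This is a polynomial of degree $2d$ that vanishes to second order at every $u_l$.

We claim that $\omega(z_j)\ge\theta_j^2/4$. Let $i$ be the anchor of $j$, and let $\sum_l\gamma_lu_l^{\otimes d}$ be the projection of $z_j^{\otimes d}$ onto the span. The Gram matrix of the $u_l^{\otimes d}$ has eigenvalues at least $1/4$, and $\|z_j^{\otimes d}-u_i^{\otimes d}\|\le\sqrt d\,\theta_j$. Thus $\sum_{l\ne i}|\gamma_l|\le2\sqrt{dK}\,\theta_j\le dK\theta_j$. Pairing the residual with $z_j^{\otimes(d-1)}\otimes v_j$ gives

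$$\sqrt{\omega(z_j)}\ge\sin\theta_j-dK\theta_j\cos^{d-1}(\Delta/2)\ge\theta_j/2.$$

Now (IV.5) with $q=\omega$ yields $\sum_j\nu_j\theta_j^2\le8B^4\|f\|_1$. Therefore $\|f_0\|_1\le9B^4\|f\|_1$.

If all $h_i$ vanish, then $f_+=0$. Otherwise choose $i$ with $\|h_i\|$ largest, and let $q(z)=\langle u_i,z\rangle^{d-1}\langle h_i,z\rangle/\|h_i\|$. Then $\Lambda_{u_i,h_i}q=\|h_i\|$, while $|\Lambda_{u_l,h_l}q|\le(d+1)\cos^{d-2}(\Delta)\|h_l\|$ for $l\ne i$. Applying (IV.5) to $f_0$ gives $\|h_i\|\le4B^4\|f_0\|_1$. Finally, $\|f_+\|_2\le\|f_0\|_2\le K\|h_i\|$. ∎

### C. Proofs of the Guarantees

*Proof of Theorem 4.2:* Lemma 4.2 applies with an even $d\le14+8\log K/\log(1/\mu)$. Combine it with Lemma 4.1. ∎

For random rows, the standard bounds on spherical caps and a union bound give

$$\mathbb P\big(\max_{i\ne l}|\langle u_i,u_l\rangle|>\mu\big)\le K^2e^{-T\mu^2/2},\qquad\mathbb P(\text{two lines have angle}<\Delta)\le\tfrac12K^2\Delta^{T-1}.\tag{IV.6}$$

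*Proof of Theorem 4.1, part 1:* Put $r=T/\log K$, and let $r_0$ be a large absolute constant. We show that, outside an event of probability $0.05$, failure implies $F(\boldsymbol X)\ge e^{-C'D}$. Markov's inequality then gives $p_T\le0.05+e^{C'D}p_1$, which suffices.

If $r\ge r_0$, take $\mu=r^{-1/4}\le\mu_0$. The first probability in (IV.6) is at most $K^{2-\sqrt r/2}\le0.05$, and Theorem 4.2 gives the claim.

If $r<r_0$, take $\Delta=K^{-6/(T-1)}$. The second probability in (IV.6) is at most $1/32$. Since $\cos(\Delta/2)\le e^{-\Delta^2/8}$ and $\Delta\ge K^{-6}$, Lemma 4.4 applies with some $d\le C\Delta^{-2}\log K$. For this $d$,

$$\binom{d+T}T\le e^T\Delta^{-2T}\Big(1+\frac{C\log K}T\Big)^T\le K^{r_0+24+C}.$$

By Lemma 4.1, failure implies $F(\boldsymbol X)\ge K^{-C}$. The claim follows because $D\ge c\log K$ in this case. ∎

*Proof of Theorem 4.3:* With $C$ from Theorem 4.2, take $\mu=\mu_0K^{-4C/\log(1/p)}$. Outside the first event in (IV.6), failure implies $F(\boldsymbol X)\ge cp^{1/4}\ge\sqrt p$, provided $p_*$ is small. By Markov's inequality, $\mathbb P(F\ge\sqrt p)\le\sqrt p$.

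Next, $TF(\boldsymbol X)$ is the expected number of columns of $\boldsymbol X\boldsymbol O$ on which SMV fails, where $\boldsymbol O$ is a uniformly random orthogonal matrix. For fixed $\boldsymbol O$, that number is binomial with parameters $T$ and $p_1$. Jensen's inequality gives $\mathbb Ee^{TF}\le e^{2pT}$. Hence $\mathbb P(F\ge\sqrt p)\le e^{-T\sqrt p/2}$ for $p\le1/16$. ∎

*Proof of Corollary 4.1, given Theorem 4.1:* The function $D$ decreases in $T$. At $T=e^{\gamma\sqrt{\log K}}$ it equals $(1+o(1))\sqrt{\log K}/\gamma$ as $K\to\infty$.

If $(1-p_1)^T\ge0.9$, then $p_1\le1/T$. For a large constant $\gamma$ and all $T\ge e^{\gamma\sqrt{\log K}}$, this is at most $e^{-CD}$, which proves part 1. For a small constant $\gamma$ and all $T\le e^{\gamma\sqrt{\log K}}$, the examples of Theorem 4.1 have $Tp_1\le Te^{-cD}\le0.1$, which proves part 2. ∎

## V. Examples

This section proves part 2 of Theorem 4.1. Multiplying the columns indexed by $S$ and their weights by a common positive factor does not affect recovery. It therefore suffices to find examples with some constant positive weight on $S$ and weight $1$ elsewhere.

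### A. A Matrix with Prescribed Recoverable Signs

Let $\mathcal B\subset\{\pm1\}^K$ have density less than $1/2$, and let $\mathcal G$ be its complement. Call vectors $(v_s)_{s\in\mathcal G}$ in $\mathbb R^T$ a *certificate* if

$$\sum_ss_iv_s=u_i\quad(i\le K),\qquad G(z):=\sum_s|\langle v_s,z\rangle|\le1\quad(\|z\|=1).\tag{V.1}$$

Since $1=\sum_ss_i\langle v_s,u_i\rangle\le G(u_i)$, every certificate satisfies

$$G(u_i)=1,\qquad s_i\langle v_s,u_i\rangle\ge0\qquad\text{for all }i\text{ and }s.\tag{V.2}$$

**Lemma 5.1:** Suppose that with probability greater than $0.9$ no certificate exists. Then there are $\boldsymbol A$ and $\boldsymbol w$ as above with $p_1\le2^{-K}|\mathcal B|$ and $p_T\ge0.9$.

*Proof:* Let the rows of $\boldsymbol A_S$ be the elements of $\mathcal G$. Let the other columns of $\boldsymbol A$ be all sign vectors of length $|\mathcal G|$. Use weight $1-\eta$ on $S$ and $1$ elsewhere.

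The matrix $\boldsymbol A_S$ is injective, because a hyperplane contains at most half of the cube. For $s\in\mathcal G$, row $s$ of $(1-\eta)\boldsymbol A$ equals $(1-\eta)s$ on $S$ and has entries of modulus less than $1$ elsewhere. By the usual dual criterion, SMV recovers all signals with sign pattern $s$.

Let $\Phi$ be the minimum of $\max_{\|z\|=1}G(z)$ under the linear constraints in (V.1). This maximum equals $\max_{\pm}\|\sum_s\pm v_s\|$. The optimality conditions for (III.1) therefore show that $\boldsymbol X$ can be a minimizer only if $(1-\eta)\Phi\le1$. By assumption $\mathbb P(\Phi>1)>0.9$, so a small $\eta>0$ gives $p_T\ge0.9$. ∎

The next lemma shows that the vectors of a certificate must point in many directions.

**Lemma 5.2:** Let $n\ge1$ and $B=\binom{n+T}T\le K^{1/30}$. With probability at least $0.98$, the following holds for all certificates and all quadratic forms $Q$ on $\mathbb R^T$. If

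$$\|Q\|_{\rm op}\le T,\qquad\operatorname{tr}Q+2(n-1)\lambda_{\max}(Q)\ge1,\tag{V.3}$$

then $Q(v_s)>0$ for some $s$. The event does not depend on $\mathcal B$.

*Proof:* Symmetrization and contraction [15] give

$$\mathbb E\sup_{\|x\|=1}\Big|\frac1K\sum_i|\langle u_i,x\rangle|-\lambda_0\Big|\le\frac4{\sqrt K}.$$

So with probability at least $0.98$, the supremum is at most $200/\sqrt K$. Averaging the identities $G(u_i)=1$ then gives $1\le(\lambda_0+200/\sqrt K)\sum_s\|v_s\|$. Since $\int G\,d\sigma=\lambda_0\sum_s\|v_s\|$, we obtain

$$\int(1-G)\,d\sigma\le200T/\sqrt K.$$

Let $a$ be a top unit eigenvector of $Q$, and put $q(x)=\langle a,x\rangle^{2n-2}Q(x)$. Then

$$\int q\,d\sigma=\frac{\operatorname{tr}Q+2(n-1)Q(a)}{2n-2+T}\prod_{j=0}^{n-2}\frac{2j+1}{2j+T}\ge B^{-3}.$$

Write $q=\mathcal C\varphi$ as in Lemma 4.3. If all $Q(v_s)\le0$, then

$$\int\varphi G\,d\sigma=\lambda_0\sum_{v_s\ne0}\|v_s\|\,q(v_s/\|v_s\|)\le0.$$

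Since $1-G\ge0$, this gives

$$B^{-3}\le\int\varphi(1-G)\,d\sigma\le200B^4T^2/\sqrt K\le200B^{-9},$$

which is impossible because $B\ge3$. ∎

It remains to choose $\mathcal B$ so that $Q(v_s)>0$ and (V.2) force $s\in\mathcal B$. Since $s\in\mathcal G$, this rules out a certificate. We fix a small absolute constant $r_1$ and then a large absolute constant $D_0$.

### B. The Case $T<r_1\log K$

Put $L=\lfloor K^{1/(120T)}\rfloor$ and $k=LT\le K$. By the choice of $r_1$, we may assume that $L$ exceeds any required absolute constant. Let $\boldsymbol U$ have rows $u_1,\dots,u_k$.

Let $\delta=c/L$ with $c$ small. Call a unit vector $a$ *typical* if fewer than $T/8$ indices $i\le k$ satisfy $|\langle u_i,a\rangle|\le\delta/\sqrt T$. Call the sets on which $\operatorname{sgn}(\boldsymbol Ua)\in\{\pm1\}^k$ is constant *cells*. Each of the following events has probability at least $0.99$.

1) $\|\boldsymbol U\|_{\rm op}^2\le CL$. This is the standard bound for independent subgaussian rows [15].
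2) The typical vectors have measure at least $1/2$. Indeed, for fixed $a$ the expected number of such indices is at most $C\delta k$, and we apply Markov's inequality twice.
3) The squared measures of the cells sum to at most $100\beta$, where $\beta=(C/L)^{T/2}$.

For the third event, let $\theta$ be the angle between two independent uniform vectors. The expected sum is

$$\mathbb E(1-\theta/\pi)^k\le C\sqrt T\int_0^\infty\theta^{T-2}e^{-k\theta/\pi}\,d\theta\le(C/L)^{T-1}\le\beta.$$

On these events, the Cauchy–Schwarz inequality shows that typical vectors occur in at least $1/(400\beta)$ cells.

Draw a code by including each word of $\{\pm1\}^k$ independently with probability $2000\beta$. With conditional probability at least $1-e^{-5}$, it contains $\operatorname{sgn}(\boldsymbol Ua)$ for some typical $a$. Let $\mathcal B$ consist of all $s$ whose first $k$ entries are within Hamming distance $T/4$ of a codeword or its negative.

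For such a vector $a$, take

$$Q(x)=\langle a,x\rangle^2-(1-\rho^2)\|x\|^2,\qquad\rho^2=c'L^{-3},\qquad n=1+\lceil T/\rho^2\rceil.$$

Then (V.3) holds, and $B\le(CL^3)^T\le L^{4T}\le K^{1/30}$.

If $Q(v_s)>0$, then one of the vectors $x=\pm v_s/\|v_s\|$ satisfies $\|x-a\|^2\le2\rho^2$. For small $c'$, at most $2CL\rho^2T/\delta^2\le T/8$ indices $i\le k$ have $|\langle u_i,x-a\rangle|\ge\delta/\sqrt T$. Hence $\langle u_i,x\rangle$ and $\langle u_i,a\rangle$ have the same strict sign for all but at most $T/4$ of these indices. By (V.2), $s\in\mathcal B$.

Thus a certificate exists with probability at most $0.06$ over the rows and the code. The expected density of $\mathcal B$ is at most $4000\beta(4eL)^{T/4}$. We apply Markov's inequality to both quantities. Since $0.6+1/3<1$, some fixed code has certificate probability less than $0.1$ and density at most

$$12000\beta(4eL)^{T/4}\le L^{-T/8}\le K^{-1/1920}.$$

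Also $L^{-T/8}<1/2$ and $D\le3\log K$. Lemma 5.1 completes this case.

### C. The Case $T\ge r_1\log K$ and $D\ge D_0$

Put $\ell=\log(2+T/\log K)$, $k=\lfloor c_1\log K/\ell\rfloor$ and $n=6k$. For a sufficiently small absolute $c_1$, we have $k\le\min(K,10^{-6}T)$ and

$$\log B\le n\log\big(e(1+T/n)\big)\le Cc_1\log(1/c_1)\log K\le\tfrac1{30}\log K.$$

Take

$$Q(x)=\frac1k\Big(\sum_{i\le k}\langle u_i,x\rangle\Big)^2-\frac34\sum_{i\le k}\langle u_i,x\rangle^2,\qquad\mathcal B=\Big\{s:\Big|\sum_{i\le k}s_i\Big|>k/2\Big\}.$$

Let $\boldsymbol R$ be the Gram matrix of $u_1,\dots,u_k$, and let $y=(1,\dots,1)/\sqrt k$. Since $\mathbb E\|\boldsymbol Ry-y\|^2=(k-1)/T$, we have $\|\boldsymbol Ry-y\|\le0.01$ with probability at least $0.99$. On that event, evaluating $Q$ at $\sum_{i\le k}u_i$ gives

$$\lambda_{\max}(Q)\ge\frac{\langle y,\boldsymbol Ry\rangle^2-\frac34\|\boldsymbol Ry\|^2}{\langle y,\boldsymbol Ry\rangle}\ge0.2.$$

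Also $\operatorname{tr}Q\ge-3k/4$ and $\|Q\|_{\rm op}\le k$, so (V.3) holds.

If $Q(v_s)>0$, the Cauchy–Schwarz inequality shows that more than $3k/4$ of the numbers $\langle u_i,v_s\rangle$, $i\le k$, share a strict sign. By (V.2), $s\in\mathcal B$. So with probability at least $0.97$ there is no certificate. The density of $\mathcal B$ is at most $2e^{-k/8}\le e^{-cD}<1/2$ when $D_0$ is large, and Lemma 5.1 applies.

### D. The Case $D<D_0$

Take $N=K+1$ and unit weights. Let $\ker\boldsymbol A$ be spanned by $\boldsymbol e_1+\boldsymbol e_2+\eta\boldsymbol e_{K+1}$, where $0<\eta<2$. SMV fails exactly when $s_1=s_2$, so $p_1=1/2\le e^{-cD}$. MMV fails whenever $\|u_1+u_2\|>\eta$. Since $T\ge2$, this has probability at least $0.9$ for small $\eta$. The proof of Theorem 4.1 is complete. ∎

## VI. Conclusion

We have determined, up to constants in the exponent, how reliable weighted $\ell_1$ minimization must be to guarantee that weighted $\ell_{2,1}$ minimization recovers Gaussian signals from noiseless data. For large $K$ and arbitrary matrices, joint recovery inherits the success of separate recovery once $\log T$ exceeds a large multiple of $\sqrt{\log K}$. It need not do so when $\log T$ is below a small multiple. We do not know whether the same failures occur with $N$ polynomial in $K$, and we have not treated noisy measurements.

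## Appendix: Proof of Lemma 4.2

Write $a\lesssim b$ for $a\le C^db$. The constants do not depend on $\mu_0\le0.01$. Put $\zeta=\mu^{d-3}$, so that $K^4\zeta\le\mu_0^{d/4}$. All degrees $n$ below are even.

We use the following standard facts about the orthonormal Hermite polynomials $\mathcal H_n$ (see [16] for the first three).

- The map $z^{\otimes n}\mapsto\mathcal H_n(\langle z,g\rangle)$, for $\|z\|=1$, extends to an isometry on symmetric tensors.
- Multiplying the degree $n$ component by $r^n$, where $0\le r\le1$, is conditional expectation given an $r$-correlated Gaussian. In particular, it contracts $L_1$.
- A polynomial $Y$ of degree $n$ satisfies $\|Y\|_p\le(p-1)^{n/2}\|Y\|_2$ for $p\ge2$.
- Cramér's inequality gives $|\mathcal H_n(t)|\le2e^{t^2/4}$.
- We have $|t|=\sum_nc_n\mathcal H_n(t)$, with $c_n^2\asymp(n+1)^{-5/2}$ for even $n$.

Let $P$ be the projection onto degrees at most $d+2$, and let $\Pi=I-P$.

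For $1\le i\le K$, let $J_i$ contain those $j$ for which $z_j$ is within angle $0.1$ of $\pm u_i$. These sets are disjoint. Anchor every $j\in J_i$ at $i$. For the remaining indices, which form $J_0$, put $\theta_j=1$ and $W_jq=q(z_j)$. With the updated $h_i$ and $\Lambda_i=\Lambda_{u_i,h_i}$, we have $\Theta=\sum_i\Lambda_i-\sum_j\nu_jW_j$. Define

$$\Theta_n=\Theta(z^{\otimes n}),\qquad\tau=\max_{n\le d+4}\|\Theta_n\|,\qquad a_j=\nu_j\theta_j^2,$$

$$m_i=\|h_i\|+\sum_{j\in J_i}a_j,\qquad Z=\sum_ja_jz_j^{\otimes d},\qquad\varepsilon_i=\langle Z,u_i^{\otimes d}\rangle.$$

By (IV.2), the degree $n$ component of $f$ corresponds to the tensor $c_n\Theta_n$.

For $n\ge d$ and unit vectors $y_i$,

$$\Big\|\sum_i\gamma_iu_i^{\otimes(n-1)}\otimes y_i\Big\|^2\le2\|\gamma\|^2,\qquad\Big\|\sum_i\Lambda_iz^{\otimes n}\Big\|^2\le(n+1)\|m\|^2.\tag{A.1}$$

The first bound follows from $K\mu^{n-1}\le1$. In the second, the diagonal terms are at most $n\|h_i\|^2$. The other terms are at most $(n+1)^2\mu^{n-2}\|h_i\|\|h_l\|\le\|h_i\|\|h_l\|/K$ in modulus.

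A point $z$ on the arc from $u_i$ to $z_j$, where $j\in J_i$, is a nonnegative combination of the endpoints with coefficient sum at most $2$. Hence, for every $y$,

$$\langle z,y\rangle^d\le2^d\big(\langle u_i,y\rangle^d+\langle z_j,y\rangle^d\big).\tag{A.2}$$

**Step 1: $\|m\|+\|\varepsilon\|+\|Z\|\lesssim\tau$.**

First take $q_i(z)=\langle u_i,z\rangle^d(1-\langle u_i,z\rangle^2)\ge0$. We have $\Lambda_iq_i=0$, and $|\Lambda_lq_i|\lesssim\zeta\|h_l\|$ for $l\ne i$. Moreover,

$$W_jq_i\ge c\theta_j^2\langle u_i,z_j\rangle^d-C^d\zeta\theta_j^2\mathbf 1_{j\notin J_0}.$$

There are three cases to check.

- If $j\in J_i\cup J_0$, then $W_jq_i=q_i(z_j)$, and the bound is immediate.
- If $j\in J_l$ with $l\notin\{0,i\}$ and $\theta_j\ge\mu$, then $q_i(z_j)\ge c\langle u_i,z_j\rangle^d$ and $|\Lambda_{u_l,z_j}q_i|\lesssim\mu^{d-1}\le\zeta\theta_j^2$.
- If $j\in J_l$ with $l\notin\{0,i\}$ and $\theta_j<\mu$, then $|\langle u_i,z\rangle|\le2\mu$ along the arc. By (IV.4), both $|W_jq_i|$ and $\theta_j^2\langle u_i,z_j\rangle^d$ are $\lesssim\zeta\theta_j^2$.

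Consequently,

$$\sum_{j\in J_i}a_j\lesssim\varepsilon_i\lesssim|\Theta q_i|+\zeta\sum_lm_l.$$

Next take $q_i'(z)=\langle u_i,z\rangle^{d+3}\langle y_i,z\rangle$, where $y_i$ is a unit vector with $\langle y_i,h_i\rangle=\|h_i\|$. Then $\Lambda_iq_i'=\|h_i\|$, and $|\Lambda_lq_i'|\lesssim\zeta\|h_l\|$ for $l\ne i$. By (IV.4) and (A.2),

$$|W_jq_i'|\lesssim\theta_j^2\big(\langle u_i,z_j\rangle^d+\zeta\mathbf 1_{j\notin J_0}\big).$$

Therefore $\|h_i\|\lesssim|\Theta q_i'|+\varepsilon_i+\zeta\sum_lm_l$.

By the first bound in (A.1) and duality, the sequences $(\Theta q_i)_i$ and $(\Theta q_i')_i$ have Euclidean norm at most $C\tau$. Thus $\|m\|+\|\varepsilon\|\lesssim\tau+K\zeta\|m\|$. We fix $\mu_0$ small enough to absorb the last term.

To bound $Z$, let $j\in J_i$ with $i\ge1$, and write $\alpha=\langle y,u_i\rangle$ and $\beta=\langle y,z_j\rangle$. The quantity $Y=\beta^d-d\alpha^{d-1}\beta+(d-1)\alpha^d$ is nonnegative by convexity. It is also at least $\beta^d/2-2d\alpha^d$. Hence

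$$W_j\langle y,\cdot\rangle^d=Y-(d-1)(1-\cos\theta_j)\alpha^d\ge\theta_j^2(\beta^d/2-3d\alpha^d).$$

Put $y=z_k$ and sum with weights $\nu_ja_k$, including the terms $j\in J_0$. This gives

$$\tfrac12\|Z\|^2-3d\sum_im_i\varepsilon_i\le\Big\langle\sum_i\Lambda_iz^{\otimes d}-\Theta_d,\ Z\Big\rangle\lesssim\tau\|Z\|.$$

It follows that $\|Z\|\lesssim\tau$.

**Step 2: High degrees, and $\tau\lesssim\|f\|_1$.**

For any numbers $0\le\nu_j'\le\nu_j$, put

$$\Omega_{i,n}=\sum_{j\in J_i}\nu_j'W_jz^{\otimes n},\qquad E_n=\sum_i\Lambda_iz^{\otimes n}-\sum_{j\in J_0}\nu_jz_j^{\otimes n}.$$

By (IV.4), $\|W_jz^{\otimes n}\|\le C(n+1)^2\theta_j^2$, and so $\|\Omega_{i,n}\|\le C(n+1)^2m_i$. For $n\ge d+4$ we claim that

$$\|E_n\|\lesssim\sqrt n\,\tau,\qquad\sum_{i\ne l}|\langle\Omega_{i,n},\Omega_{l,n}\rangle|\lesssim n^42^{-n}\tau^2,\qquad\sum_{i\ne l}|\gamma_l\langle\Omega_{i,n},u_l^{\otimes n}\rangle|\lesssim n^22^{-n}\tau\|\gamma\|.\tag{A.3}$$

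The first bound follows from (A.1), Step 1 and $0\le\langle z_j,z_k\rangle^n\le\langle z_j,z_k\rangle^d$.

For the second, points $z,z'$ on arcs with different anchors satisfy $|\langle z,z'\rangle|\le1/2$. Derivatives of $\langle z,z'\rangle^n$ of order at most four along the arcs are therefore $\lesssim n^42^{-n}\langle z,z'\rangle^d$ in modulus. Apply (IV.4) and (A.2) in both variables. The sum is then $\lesssim n^42^{-n}\|Z'\|^2$, where $Z'=Z+\sum_im_iu_i^{\otimes d}$ has norm $\lesssim\tau$.

The same argument in one variable bounds the third sum by $C^dn^22^{-n}\langle Z',\sum_l|\gamma_l|u_l^{\otimes d}\rangle$. Now (A.1) completes the proof of (A.3).

Taking $\nu'=\nu$ gives $\|\Theta_n\|\lesssim(n+1)^2\tau$ for all $n$. Let $f^\circ$ be obtained from $f$ by multiplying its degree $n$ component by $3^{-n}$. Then

$$\tau\lesssim\|f^\circ\|_2,\qquad\|f^\circ\|_4\le\sum_n3^{-n/2}|c_n|\|\Theta_n\|\lesssim\tau,\qquad\|f^\circ\|_1\le\|f\|_1.$$

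Hölder's inequality $\|f^\circ\|_2^3\le\|f^\circ\|_1\|f^\circ\|_4^2$ yields $\tau\lesssim\|f\|_1$. From now on we normalize $\|f\|_1=1$.

**Step 3: Removing narrow terms.**

Terms $\chi_j$ with very small angle can have a large $L_2$ norm that $\tau$ does not control. We remove some of them, which can only increase $f$.

For $j\in J_i$, let $\bar\chi_j(t)=\mathbb E[\chi_j\mid\langle u_i,g\rangle=t]$. By (IV.3), this function is even and nonincreasing in $|t|$. It is at most $\theta_j$ everywhere, and at least $c\theta_j$ for $|t|\le\theta_j$. Also,

$$\chi_j\le2\theta_j|\langle v_j,g\rangle|\,\mathbf 1\{|\langle u_i,g\rangle|\le2\theta_j|\langle v_j,g\rangle|\}.$$

For $j,k\in J_i$ with $\theta_j\le\theta_k$, integrating first over $\langle u_i,g\rangle$ gives

$$\mathbb E\chi_j\chi_k\le C\theta_j^2\theta_k\le C'\,\mathbb E\bar\chi_j\bar\chi_k.\tag{A.4}$$

Here and below, a function of one variable attached to $i$ is evaluated at $\langle u_i,g\rangle$.

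Given $\lambda\ge1$, go through each $J_i$ in order of decreasing angle. Retain mass $\nu_j'\le\nu_j$, fractionally at the last step, until $\sum_{j\in J_i}\nu_j'\theta_j=\lambda$ or all mass is retained. Put

$$\phi_i=\sum_{j\in J_i}\nu_j'\bar\chi_j\le\lambda,\qquad V^2=\sum_i\|\phi_i\|_2^2.$$

Let $R=C_1^d$, where $C_1$ is a large absolute constant chosen below. The constants in $\lesssim$ do not depend on $C_1$. Since $V$ is a bounded continuous function of $\lambda$, we can choose $\lambda$ so that $\lambda=\max(1,RV)$. Define

$$\Xi=\sum_{j\notin J_0}(\nu_j-\nu_j')\chi_j\ge0,\qquad b=\sum_{j\notin J_0}(\nu_j-\nu_j')\theta_j^2\ge\mathbb E\Xi,\qquad\tilde f=f+\Xi.$$

We have $\|P\tilde f\|_2\lesssim1+b$. By (A.3), (A.4) and $\sum_nnc_n^2<\infty$,

$$\|\Pi\tilde f\|_2\le C^d+\Big(\sum_i\Big\|\sum_{j\in J_i}\nu_j'\chi_j\Big\|_2^2\Big)^{1/2}\le C^d+CV.$$

Suppose that mass was removed from $J_i$, and let $t_i$ be the largest angle at which this happened. All retained angles are at least $t_i$, so $\phi_i\ge c\lambda$ on $[-t_i,t_i]$. Thus $\|\phi_i\|_2^2\ge c\lambda^2t_i$, and $\sum_it_i\le CR^{-2}$.

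The union $\mathcal U$ of the events $\{|\langle u_i,g\rangle|\le t_i\}$ therefore has probability at most $CR^{-2}$. The lower bound on $\bar\chi_j$ gives

$$cb\le\mathbb E[\Xi\mathbf 1_{\mathcal U}]\le1+C\|\tilde f\|_2/R.$$

Combining these estimates, for large $C_1$ we obtain

$$b\lesssim1+V/R,\qquad\|f_+\|_2\le\|\tilde f\|_2\lesssim1+V.\tag{A.5}$$

It remains to bound $V$. We may assume $V\ge1$, so that $\lambda=RV$.

**Step 4: A test function.**

Put $\psi_i=\phi_i/V\in[0,R]$ and $\Psi=\sum_i\Pi\psi_i$. Note that $\sum_i\|\psi_i\|_2^2=1$. We claim that

$$-\mathbb E\tilde f\Psi\ge V-C^d,\qquad\|\Psi\|_4\lesssim R,\qquad\|\Psi_-\|_4\lesssim1.\tag{A.6}$$

Let $\psi_{i,n}$ be the Hermite coefficients of $\psi_i$. Then

$$-\mathbb E\tilde f\Psi=\sum_{n\ge d+4}c_n\Big\langle\sum_i\Omega_{i,n}-E_n,\ \sum_l\psi_{l,n}u_l^{\otimes n}\Big\rangle.$$

By (A.3) and the Cauchy–Schwarz inequality, the terms with $E_n$ or with $i\ne l$ contribute at most $C^d$ in modulus. Since $c_n\langle\Omega_{i,n},u_i^{\otimes n}\rangle=V\psi_{i,n}$, the remaining terms sum to $V-\sum_i\|P\phi_i\|_2^2/V$. As $\|P\phi_i\|_2\lesssim m_i$, the first claim follows.

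For the other two claims, consider even functions $\rho_i$ with values in $[0,1]$, nonincreasing in $|t|$, such that $\sum_i\|\rho_i\|_2^2\le1$. We show that $Y_i=\Pi\rho_i$ satisfy

$$\Big\|\sum_iY_i\Big\|_4\lesssim1.\tag{A.7}$$

Expand the fourth power, and consider a term in which some index $i$ occurs only once. The projection of $u_i$ onto the span of the other directions has length at most $2\mu$. Conditioning on those directions reduces the $L_2$ norm of $Y_i$ to at most $(2\mu)^{d+4}$. Since $\|Y_l\|_6\lesssim1$, all such terms together are $\lesssim K^4\zeta\le1$ in modulus.

The other terms sum to at most $3\|\sum_iY_i^2\|_2^2$, and

$$\Big\|\sum_iY_i^2\Big\|_2\le2\Big\|\sum_i\rho_i^2\Big\|_2+2\sum_i\|P\rho_i\|_4^2.$$

The last sum is $\lesssim1$. For $l\ne i$, the conditional law of $\langle u_i,g\rangle$ given $\langle u_l,g\rangle$ is Gaussian with variance in $[1/4,1]$. Centering this law can only increase the mean of $\rho_i^2$, and the centered density is at most twice the standard one. Hence $\mathbb E\rho_i^2\rho_l^2\le2\,\mathbb E\rho_i^2\,\mathbb E\rho_l^2$. Together with $\rho_i^4\le\rho_i^2$, this gives $\|\sum_i\rho_i^2\|_2^2\le3$ and proves (A.7).

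Taking $\rho_i=\psi_i/R$ proves the second claim in (A.6). For the third, put $\kappa_i=(\psi_i-1)_+\le\psi_i^2$. Then

$$\Psi\ge\sum_i\Pi\min(\psi_i,1)-\sum_iP\kappa_i.$$

The first sum is controlled by (A.7). Since $\kappa_i$ is nonincreasing in $|t|$, Chebyshev's association inequality gives, for a standard Gaussian $t$,

$$|\mathbb E\kappa_i\mathcal H_n|\le2\,\mathbb E[\kappa_ie^{t^2/4}]\le2\sqrt2\,\mathbb E\kappa_i.$$

Hence $\sum_i\|P\kappa_i\|_4\lesssim\sum_i\mathbb E\psi_i^2=1$. This proves (A.6).

**Step 5: Bounding $V$.**

Let $\widehat\Psi$ be $\Psi$ clipped to the interval $[-\ell_1,\ell_2]$, where $0<\ell_1\le\ell_2$. By (A.6),

$$\|\Psi-\widehat\Psi\|_2\le\frac{\|\Psi_-\|_4^2}{\ell_1}+\frac{\|\Psi\|_4^2}{\ell_2}\lesssim\frac1{\ell_1}+\frac{R^2}{\ell_2}.$$

Since $\|f\|_1=1$ and $\Xi\ge0$, the estimates (A.5) and (A.6) give

$$\ell_2\ge-\mathbb Ef\widehat\Psi\ge-\mathbb E\tilde f\widehat\Psi-\ell_1b\ge V-C_2^d(1+\ell_1)-C_2^dV\Big(\frac1{\ell_1}+\frac{R^2}{\ell_2}+\frac{\ell_1}R\Big),$$

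where $C_2\ge1$ does not depend on $C_1$. Choose $\ell_1=6C_2^d$. Then choose $C_1$ large enough for (A.5) and so that $R\ge6C_2^d\ell_1$. Finally, put $\ell_2=6C_2^dR^2$.

The last term in the display is now at most $V/2$ in modulus. Hence $V\le C^d$ for an absolute constant $C$, and (A.5) completes the proof. ∎
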